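# A Theory for the Embedding Dimension of Nearest-Neighbor Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings of a fixed dataset are often used only to look up the $k$ nearest neighbors of each item. It is known that the ordered neighbor lists of any $n$-point metric can be reproduced exactly in $\ell_p$ with dimension polynomial in $k$ and $\log n$, and that about $k$ dimensions are necessary. The exponent of $k$ was left open. In this work, we show that it changes at the Euclidean norm. For $1\le p\le 2$, the dimension is $k^2\log n$ up to powers of $\log k$. For every $p>2$, including $p=\infty$, dimension $O_p(k\log n)$ is enough, and for integer or infinite $p$ this is optimal up to the factor $\log n$. The lists can be treated as an attention pattern, and the upper bounds have parallels in the transductive compression of Graph Transformers. The lower bound also shows that the Frankl–Maehara bound on the sphericity of bounded-degree graphs is nearly optimal.

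## 1 Introduction

Nearest-neighbor lists are a common summary of a dataset, used in recommendation, clustering, visualization, and graph-based semi-supervised learning. They are usually stored implicitly: each item receives one vector, and its list consists of the closest other vectors. Memory and search time grow with the length of these vectors, so it is natural to ask how short they can be if no list is allowed to change.

Avdiukhin et al. (2024) studied this question for arbitrary metrics on $n$ points. They showed that $\Theta(k)$ Euclidean dimensions are necessary and sufficient to keep the $k$ neighbors of every point in the right order *among themselves*. Such an embedding may still let an unrelated point enter a list. For the full problem, where the neighbors must also remain the nearest points, they gave an upper bound of $\tilde O(\mathrm{poly}(k))$ in $\ell_p$. Their lower bounds are at most linear in $k$.

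There is a related result about a different model. Shirzad et al. (2024) observed that a Graph Transformer on one fixed graph only has to reproduce the query–key inner products of its attention pattern. They compress these in two ways: approximately, to dimension $O(\varepsilon^{-2}\log n)$, by the Johnson–Lindenstrauss transform (JLT), and exactly, by refactoring queries and keys of low rank. A table of neighbor lists is a top-$k$ attention pattern in which the query and the key of an item must be the same vector. We ask two questions. What accuracy $\varepsilon$ does such a tied pattern need? Can a norm hide a separate query and key inside one vector?

In this work, we answer both. For $p\le2$, accuracy of order $1/k$ is sufficient and necessary, so the JLT gives essentially the right dimension. For $p>2$, the query and key can be untied, and an exact low-rank construction saves a factor of $k$. Table 1 summarizes the results. In particular, the Euclidean dimension is $\Theta(k^2)$ when $n^{\Omega(1)}\le k\le n^{1/3}$.

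**Table 1:** Worst-case dimension for reproducing all lists. Lower bounds are for $k_0\le k\le n^{1/3}$, with $k_0$ an absolute constant.

| Norm | Lower bound | Upper bound |
|---|---|---|
| $1\le p<2$ | $\Omega(k^2\log n/\log^2k)$ | $O(k^2\log n)$ |
| $p=2$ | $\Omega(k^2\log n/\log k)$ | $O\big(k^2\min\{\log n,\ (\log n/\log k)^2\}\big)$ |
| $2<p\le\infty$ | $\Omega_p(k)$, for $p$ integer or $\infty$ | $O_p(k\log n)$ |

## 2 Notation & Assumptions

**Neighbor Lists** Let $\delta$ be a metric on a set $V$ of $n$ points. The *list* of $v$ consists of its $k$ nearest other points $u_1,\dots,u_k$, in order. A map $F:V\to\mathbb R^d$ is *$k$-faithful* in $\ell_p$ if, for every $v$ and every $u\notin\{v,u_1,\dots,u_k\}$,
$$\|F(v)-F(u_1)\|_p<\dots<\|F(v)-F(u_k)\|_p<\|F(v)-F(u)\|_p .$$
We write $d_p(n,k)$ for the least $d$ such that every $n$-point metric has a $k$-faithful map into $\ell_p^d$.

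**Patterns** A *$k$-pattern* is a graph on $[n]$, with distinct real edge weights $w$, in which every vertex $v$ has at most $k$ neighbors $u<v$. We denote this set of earlier neighbors by $\mathcal N(v)$. The total degree may be unbounded. A map *realizes* the pattern if edge lengths are ordered as the weights are, and every non-edge is strictly longer than every edge.

The sparsity behind the following reduction was already used by Avdiukhin et al. (2024).

**Lemma 2.1.** *If every $k$-pattern on $[n]$ can be realized in $\ell_p^d$, then $d_p(n,k)\le d$.*

**Other Notation** Norms without a subscript are Euclidean, and $\mathbf 1_A$ is the indicator vector of $A$. Expectations over a finite set are uniform. Implicit constants are absolute unless they carry a subscript. Appendix A collects the symbols.

**Assumptions** Pairwise distances in $\delta$ are distinct, so lists are well defined, and $2\le k<n$. The setting is transductive: the whole dataset is known when $F$ is chosen. All proofs are in Appendix C.

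## 3 Compressing Neighbor Patterns Using JLT

We use the following standard form of the lemma of Johnson and Lindenstrauss (1984).

**Lemma 3.1 (JLT).** *For $0<\varepsilon<1/2$ and any $n$ unit vectors, there are $n$ unit vectors in dimension $O(\varepsilon^{-2}\log n)$ with the same pairwise inner products up to an additive $\varepsilon$.*

The lemma alone does not preserve lists, because errors of size $\varepsilon$ can reorder the neighbors of a point. We therefore apply it to an orthonormal basis, and build the embedding from the compressed basis one vertex at a time. At each step we solve exactly for the inner products on the pattern. The coefficients stay bounded in $\ell_1$, which prevents the errors on the other pairs from accumulating.

**Theorem 3.2.** *Suppose $\mathbb R^d$ contains unit vectors $g_1,\dots,g_n$ with $|\langle g_i,g_j\rangle|\le 1/(432k)$ for $i\ne j$. Then every $k$-pattern on $[n]$ is realized by unit vectors in $\ell_2^d$. Consequently,*
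$$d_2(n,k)=O\big(k^2\min\{\log n,\ (\log n/\log k)^2\}\big).$$

Since the vectors have unit length, the theorem also covers cosine similarity. For other norms, we replace the compressed basis by random sparse binary vectors, whose $\ell_p$ distances are determined by their inner products for every $p$.

**Theorem 3.3.** *For $1\le p<\infty$, every $k$-pattern on $[n]$ can be realized in $\ell_p^d$ with $d=O(k^2\log n)$.*

See Appendices C.2 and C.3 for the proofs.

## 4 Exploring the Role of the Norm

A system of lists contains only $O(nk\log n)$ bits. Counting arguments therefore suggest that one factor of $k$ in Section 3 is wasted. Whether it is depends on $p$.

### 4.1 A Quadratic Lower Bound for $p\le2$

**Theorem 4.1.** *There are absolute constants $c,k_0>0$ with the following property. For $k_0\le k\le n^{1/3}$, there is a $3\lfloor k/3\rfloor$-regular graph $G$ on at most $n$ vertices such that any map into $\ell_p^d$ that places each vertex strictly closer to all its neighbors than to any non-neighbor has*
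$$d\ge c\,\frac{k^2\log n}{\log k}\quad(p=2),\qquad\qquad d\ge c\,\frac{k^2\log n}{\log^2 k}\quad(1\le p<2).$$
*The same lower bounds hold for $d_p(n,k)$.*

The graph is a cubic expander with each vertex replaced by a cloud of $\lfloor k/3\rfloor$ mutually non-adjacent points. Adjacent clouds are forced to have almost the same centroid, and expansion spreads this agreement over the whole graph. A constant fraction of the points must then have pairwise inner products at most $O(1/k)$, which requires large dimension. The proof, in Appendix C.4, does not use the order within a neighborhood.

The *sphericity* of a graph is the least $d$ for which it is an intersection graph of unit balls in $\mathbb R^d$. Frankl and Maehara (1988) proved a bound that gives $O(\Delta^2\log n)$ for maximum degree $\Delta$. Theorems 3.2 and 4.1 immediately extend this bound and show that it is nearly optimal.

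**Corollary 4.2.** *Every $\Delta$-degenerate graph on $n$ vertices has sphericity $O(\Delta^2\log n)$. For $k_0\le\Delta\le n^{1/3}$, some $n$-vertex graph of maximum degree at most $\Delta$ has sphericity $\Omega(\Delta^2\log n/\log\Delta)$.*

### 4.2 Separate Queries and Keys for $p>2$

Two unit vectors of $\ell_p$ with disjoint supports are at distance $2^{1/p}$. When $p>2$, exponentially many unit vectors on a *common* support can be farther apart than that. We use this to give each color class of the pattern its own block of coordinates. A vertex stores a key in its own block and small queries in the other blocks. To first order, the $p$th power of a distance between two classes is then a constant plus two query–key products, and these can be prescribed with low rank.

**Theorem 4.3.** *For $2<p\le\infty$, every $k$-pattern on $[n]$ can be realized in $\ell_p^d$ with $d=O_p(k\log n)$. For $1<p\le2$, this dimension suffices to order the edges by weight, with no guarantee for non-edges.*

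The proof is in Appendix C.5, where $p=\infty$ is treated separately. For completeness, Appendix C.6 records the usual counting bound in our range of parameters.

**Proposition 4.4.** *If $p$ is a positive integer or $\infty$, and $k_0\le k\le n^{1/3}$, then $d_p(n,k)=\Omega_p(k)$.*

### 4.3 Triplet Comparisons

Avdiukhin et al. (2024) also consider $m$ contrastive constraints of the form "$x$ is closer to $y$ than to $z$". They obtain dimension $\Theta(\sqrt m)$ in $\ell_2$. For other norms, they have upper bounds of $O(m)$ in $\ell_p$ and $O(m^{2/3})$ in $\ell_\infty$, against a lower bound of $\tilde\Omega(\sqrt m)$. Theorem 4.3 removes the polynomial gap for $p>1$ (Appendix C.7).

**Corollary 4.5.** *For $1<p\le\infty$, any $m\ge2$ strict triplet constraints that hold in some metric can be satisfied in $\ell_p^d$ with $d=O_p(\sqrt m\log m)$.*

## 5 Conclusion, Limitations & Future Work

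We have shown that reproducing nearest-neighbor lists takes quadratically many dimensions in $k$ when $p\le2$, while linearly many suffice when $p>2$. The two regimes correspond to the two ways of compressing attention scores: approximate sketching and exact low-rank factorization.

Some gaps remain. For $p\le2$ they are powers of $\log k$. By Theorem 3.2, a stronger Euclidean lower bound would also strengthen the bound of Alon (2009) for nearly orthogonal vectors. For $p>2$ the gap is $\log n$, and we do not prove a linear lower bound for non-integer $p$. We also do not determine the dimension for $k>n^{1/3}$.

Theorem 3.3 and the finite-$p$ case of Theorem 4.3 use very small perturbations, and we do not bound the precision they need. The trade-off between dimension and precision, and the case where a few lists may be wrong, are left for future work.

## A Notation Table

| Notation | Definition |
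|---|---|
| $n$, $k$, $d$ | Number of points, list length, embedding dimension |
| $d_p(n,k)$ | Worst-case dimension of a $k$-faithful map into $\ell_p$ |
| $\mathcal N(v)$ | Neighbors $u<v$ of $v$ in a pattern |
| $w(uv)$ | Weight of the edge $uv$ |
| $F$, $F_\tau$ | An embedding, and an embedding with perturbation size $\tau$ |
| $\rho(u,v)$ | $\lVert F(u)-F(v)\rVert_p^p$ |

## B Related Work

**Neighbor-Preserving Embeddings** The closest work is Avdiukhin et al. (2024), from which we take the problem and the practice of solving for edge constraints along a degeneracy order. Preserving the order of all distances requires $\Omega(n)$ Euclidean dimensions (Bilu and Linial, 2005). Another line of work approximately preserves the *values* of selected distances, or approximate nearest neighbors (Abraham et al., 2007; Indyk and Naor, 2007; Jain and Tu, 2026). Those guarantees do not keep the lists unchanged.

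**Geometric Representations of Graphs** Frankl and Maehara (1988) applied the JLT to sphericity. Their bound is $O(\lambda^2\log n)$, where $\lambda$ is the least adjacency eigenvalue, and $\lambda^2$ can be of order $n$ in a nearest-neighbor graph with hubs. Complete bipartite graphs are a classical obstruction to small sphericity (Reiterman et al., 1989), and Bilu and Linial (2005) gave spectral lower bounds. Our $\ell_\infty$ construction is a weighted version of the random argument of Adiga et al. (2014) for cubicity. Selecting a few items with a squared polynomial is a classical device, used for node embeddings by Chanpuriya et al. (2020).

**Tools** The sets in Appendix C.3 are designs in the sense of Nisan and Wigderson (1994), with some intersections prescribed exactly. Lemma C.2 is a one-sided form of the tensor-power argument of Welch (1974) and Alon (2009). Approximating $|a-b|^p$ by a low-rank kernel to bound $\ell_p$ configurations goes back to Alon and Pudlák (2003).

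## C Proofs

### C.1 Proof of Lemma 2.1

Join two points if either is in the list of the other, and use $\delta$ as the weight. Let $R(v)$ be the distance from $v$ to its $k$th neighbor, and number the points so that $R$ is nondecreasing. If $u<v$ are joined, then $\delta(u,v)\le\max\{R(u),R(v)\}=R(v)$, so $u$ is in the list of $v$. The graph is therefore a $k$-pattern. The list of $v$ is given by the $k$ lightest edges at $v$, so any realization is $k$-faithful. ∎

### C.2 Proof of Theorem 3.2

Let $t=1/(36k)$ and $\varepsilon=t/12=1/(432k)$. Give each edge a target $t_{uv}\in[t,2t]$, strictly decreasing in $w(uv)$. We inductively construct unit vectors $x_1,\dots,x_n$ such that:

1. $x_v=\sum_{j\le v}b_{vj}g_j$ with $\sum_j|b_{vj}|\le2$;
2. for $u<v$, $\langle x_u,x_v\rangle=t_{uv}$ if $uv$ is an edge, and $|\langle x_u,x_v\rangle|\le t/2$ otherwise.

Since $\|x_u-x_v\|^2=2-2\langle x_u,x_v\rangle$, these vectors realize the pattern.

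Suppose the vectors before $v$ have been built. By property 1, $|\langle g_v,x_u\rangle|\le2\varepsilon$ for all $u<v$. Let $\Gamma$ be the Gram matrix of $(x_u)_{u\in\mathcal N(v)}$. It has unit diagonal, and the absolute off-diagonal entries of each row sum to at most $2tk\le1/2$. Hence $\|\Gamma^{-1}\|_{\infty\to\infty}\le2$. For $a\in[1/2,3/2]$, define
$$c(a)=\Gamma^{-1}\big(t_{uv}-a\langle g_v,x_u\rangle\big)_{u\in\mathcal N(v)},\qquad x(a)=ag_v+\sum_{u\in\mathcal N(v)}c_u(a)\,x_u .$$
Then $\langle x(a),x_u\rangle=t_{uv}$ for $u\in\mathcal N(v)$, and
$$\|c(a)\|_1\le 2k(2t+3\varepsilon)=1/8 .$$
Thus $\|x(1/2)\|<1<\|x(3/2)\|$. By continuity, some $a$ gives a unit vector, which we take as $x_v$.

Its coefficients have absolute sum at most $3/2+2/8\le2$. For an earlier non-neighbor $u'$,
$$|\langle x_v,x_{u'}\rangle|\le\tfrac32\cdot2\varepsilon+\tfrac18\cdot2t=t/2 .$$
This completes the induction.

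Lemma 3.1, applied to an orthonormal basis, supplies the $g_i$ in dimension $O(k^2\log n)$. For the second bound we use the construction of DeVore (2007). Let $r=\lceil\log n/\log k\rceil$ and take a prime $q\in[432kr,864kr]$. There are $q^r\ge n$ polynomials of degree less than $r$ over $\mathbb F_q$. The normalized indicators of their graphs lie in $\mathbb R^{q^2}$ and have pairwise inner products in $[0,r/q]$. This gives dimension $O(k^2r^2)$. Lemma 2.1 finishes the proof. ∎

### C.3 Proof of Theorem 3.3

Set $m=\lceil\log_2n\rceil$, $s=13km$, and $d=ks+12s^2/m=2041k^2m$.

**Separating edges from non-edges.** We construct $s$-element sets $A_v\subseteq[d]$ with $|A_u\cap A_v|=m$ on edges and $|A_u\cap A_v|<m$ on non-edges. Given the sets before $v$, define the disjoint sets
$$P_u=A_u\setminus\bigcup_{u'\in\mathcal N(v)\setminus\{u\}}A_{u'}\quad(u\in\mathcal N(v)),\qquad P_0=[d]\setminus\bigcup_{u\in\mathcal N(v)}A_u .$$
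They satisfy $|P_u|\ge s-km$ and $|P_0|\ge d-ks$. Form $A_v$ from independent uniform subsets, one of size $m$ from each $P_u$ and one of size $s-m|\mathcal N(v)|$ from $P_0$. Every $u\in\mathcal N(v)$ then has $|A_u\cap A_v|=m$.

For an earlier non-neighbor $u'$, we have $|A_{u'}\cap P_u|\le m$, so
$$\mu:=\mathbb E|A_v\cap A_{u'}|\le\frac{km^2}{s-km}+\frac{s^2}{d-ks}=\frac m6 .$$
Sampling without replacement gives $\Pr[J\subseteq A_v]\le\prod_{c\in J}\Pr[c\in A_v]$ for every set $J$. Summing over the $m$-element subsets $J$ of $A_{u'}$,
$$\Pr\big[|A_v\cap A_{u'}|\ge m\big]\le\mu^m/m!\le(e/6)^m<1/n .$$
By a union bound, a suitable $A_v$ exists.

Now $\|\mathbf 1_{A_u}-\mathbf 1_{A_v}\|_p^p$ equals $2(s-m)$ on edges and is at least $2(s-m)+2$ on non-edges.

**Ordering the edges.** Let $F_\tau(v)=\mathbf 1_{A_v}+\tau q_v$, with $q_v$ to be chosen. As $\tau\downarrow0$, an edge has
$$\|F_\tau(u)-F_\tau(v)\|_p^p=2(s-m)+\tau D_{uv}+o(\tau),$$
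where
$$D_{uv}=p\,\langle\mathbf 1_{A_v}-\mathbf 1_{A_u},\,q_v-q_u\rangle+\mathbb 1[p=1]\sum_{c\notin A_u\triangle A_v}|q_v(c)-q_u(c)| .$$
It suffices to make $D_{uv}=w(uv)$ on every edge and then take $\tau$ small.

We choose the $q_v$ in order. With $P_u$ and $P_0$ as at step $v$, pick $c_u\in P_u\setminus A_v$ and $c_0\in P_0\cap A_v$. Let $q_v$ have value $y_u$ at $c_u$, value $y_0$ at $c_0$, and zeros elsewhere. For $u'\ne u$ in $\mathcal N(v)$, the coordinate $c_{u'}$ lies in neither $A_u$ nor $A_v$.

If $p>1$, then $D_{uv}=\kappa_u+p(y_0-y_u)$ with $\kappa_u$ independent of $y$. We set $y_0=0$ and solve for each $y_u$.

If $p=1$, suppose that $y_u\ge\max_{u'<v}\|q_{u'}\|_\infty$ for all $u\in\mathcal N(v)$. Then
$$D_{uv}=\kappa'_u+y_0+\sum_{u'\in\mathcal N(v)}y_{u'}-2y_u ,$$
with $\kappa_u'$ independent of $y$. Take $y_u=Y+(\kappa'_u-w(uv))/2$ and $y_0=2Y-\sum_uy_u$. For large $Y$ the supposition holds, and $D_{uv}=w(uv)$. ∎

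### C.4 Proof of Theorem 4.1

We use two known facts.

- **Expanders** (see Hoory et al., 2006). There is an absolute constant $K$ such that, for every even $M\ge4$, some cubic graph $H$ on $M$ vertices satisfies
$$\mathbb E_{a,b\in V(H)}\|\varphi(a)-\varphi(b)\|^2\le K\,\mathbb E_{ab\in E(H)}\|\varphi(a)-\varphi(b)\|^2$$
for every map $\varphi$ into a Hilbert space.
- **Negative type** (Schoenberg, 1938). For $1\le p\le2$, there is a map $\Psi$ from $\mathbb R$ to a Hilbert space with $\|\Psi(a)-\Psi(b)\|^2=|a-b|^p$. For $p=2$ we take the identity.

Throughout, $k_0$ is sufficiently large. Let $s=\lfloor k/3\rfloor$, and let $M$ be the largest even integer with $N:=Ms\le n$. Then $N\ge n/2$. The graph $G$ has vertex set $V(H)\times[s]$, and $(a,i)$ is adjacent to $(b,j)$ exactly when $ab\in E(H)$. We call $\{a\}\times[s]$ the *cloud* of $a$.

Let $F$ be as in the theorem, and put $\rho(u,v)=\|F(u)-F(v)\|_p^p$. Let $r(v)$ be the maximum of $\rho(u,v)$ over the neighbors $u$ of $v$. Then
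$$\rho(u,v)\le\min\{r(u),r(v)\}\ \text{ on edges},\qquad\rho(u,v)>\max\{r(u),r(v)\}\ \text{ on non-edges}.\tag{1}$$
Since $G$ is connected and $F$ is not constant, we can rescale so that $\mathbb E\,r=1$.

Let $\Phi(v)$ be the vector $(\Psi(F(v)_c))_{c\in[d]}$ minus its mean over $v$. Then $\mathbb E\,\Phi=0$ and $\|\Phi(u)-\Phi(v)\|^2=\rho(u,v)$.

**Lemma C.1.** *Let $\varepsilon=(18K+30)/s$. There is a set $U$ of at least $n/16$ vertices such that $1/2\le\|\Phi(v)\|\le1$ and $\langle\Phi(u),\Phi(v)\rangle\le\varepsilon$ for all distinct $u,v\in U$.*

*Proof.* Over the cloud of $a$, let $c_a$ be the mean of $\Phi$, let $\sigma_a$ be the mean of $\|\Phi-c_a\|^2$, and let $r_a$ be the mean of $r$. The mean of $\rho$ between the clouds of $a$ and $b$ is $\sigma_a+\sigma_b+\|c_a-c_b\|^2$, also when $a=b$. Clouds contain no edges, so (1) gives
$$2\sigma_a\ge(1-1/s)\,r_a,\qquad\sigma_a+\sigma_b+\|c_a-c_b\|^2\le\frac{r_a+r_b}2\quad\text{for }ab\in E(H).$$
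Averaging over the regular graph $H$, we obtain
$$1-1/s\le2\,\mathbb E\sigma_a\le1,\qquad\mathbb E_{ab\in E(H)}\|c_a-c_b\|^2\le1/s .$$
Write $S=\mathbb E\|\Phi\|^2$. Since $2S=\mathbb E_{u,v}\rho=2\,\mathbb E\sigma_a+\mathbb E_{a,b}\|c_a-c_b\|^2$, expansion gives
$$1-1/s\le2S\le1+K/s.\tag{2}$$

Let $\nu=(3s+1)/N$ be the fraction of vertices equal or adjacent to a given vertex. As $n\ge k^3$, we have $\nu\le1/s$. By (1), the quantity
$$e(v):=\mathbb E_u\rho(u,v)-(1-\nu)r(v)$$
is nonnegative, and by (2) its mean is at most $(K+1)/s$.

Equal or adjacent pairs contribute at most $2\nu$ to the mean of $\max\{r(u),r(v)\}$. So (1) also gives
$$2S\ge\mathbb E_{u,v}\max\{r(u),r(v)\}-2\nu=1+\tfrac12\,\mathbb E_{u,v}|r(u)-r(v)|-2\nu .$$
By (2) and Jensen's inequality, $\mathbb E|r-1|\le(2K+4)/s$.

By Markov's inequality, at least half of the vertices satisfy
$$e(v)+|r(v)-1|\le\gamma:=(6K+10)/s .$$
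The graph $H$ is 4-colorable, and hence so is $G$. These vertices therefore contain an independent set $U$ of size at least $N/8\ge n/16$.

Since $\Phi$ is centered, $\mathbb E_u\rho(u,v)=\|\Phi(v)\|^2+S$. For $v\in U$, this and (2) give
$$\|\Phi(v)\|^2=(1-\nu)r(v)+e(v)-S\in\big[\tfrac12-2\gamma,\ \tfrac12+2\gamma\big]\subseteq\big[\tfrac14,1\big].$$
Distinct $u,v\in U$ have $\rho(u,v)>1-\gamma$. Hence $2\langle\Phi(u),\Phi(v)\rangle\le1+4\gamma-(1-\gamma)\le2\varepsilon$. ∎

**Lemma C.2.** *Let $t\ge1$ be an integer. Let $Z$ be a finite set of at least $\varepsilon^{-(2t+1)}$ vectors in the unit ball of a Hilbert space, with $\langle z,z'\rangle\le\varepsilon$ for distinct $z,z'\in Z$. If an orthogonal projection $P$ of rank $D$ has $\|Pz\|\ge1/4$ for all $z\in Z$, then*
$$D+t\ge\frac{t}{1024\,e\,\varepsilon^2}.$$

*Proof.* Let $X=\langle z,z'\rangle$ for independent uniform $z,z'\in Z$. For every $j$, we have $\mathbb EX^j=\|\mathbb Ez^{\otimes j}\|^2\ge0$. Taking $j=2t+1$ shows that the negative part of $X$ contributes no more than the positive part. Thus
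$$\mathbb E|X|^{2t+1}\le2\,\mathbb EX_+^{2t+1}\le2\big(\varepsilon^{2t+1}+1/|Z|\big)\le4\varepsilon^{2t+1},$$
and Hölder's inequality gives $\mathbb EX^{2t}\le4\varepsilon^{2t}$.

The matrix $T=\mathbb E\big[(Pz)^{\otimes t}((Pz)^{\otimes t})^{\mathsf T}\big]$ is positive semidefinite. Its trace is at least $16^{-t}$. Its range consists of symmetric tensors, so its rank is at most $\binom{D+t-1}{t}\le(e(D+t)/t)^t$. Since $P^{\otimes2t}$ is a contraction,
$$\mathbb EX^{2t}\ge\|T\|_F^2\ge\frac{(\operatorname{tr}T)^2}{\operatorname{rank}T}\ge\Big(\frac{t}{256\,e\,(D+t)}\Big)^t .$$
Comparing the two bounds and taking $t$th roots proves the lemma. ∎

**Lemma C.3.** *Suppose $d\le k^2\ln n$. There are a set $U'\subseteq U$ with $|U'|\ge\max\{\sqrt n,\varepsilon^{-3}\}$ and an orthogonal projection $P$ such that $\|P\Phi(v)\|\ge1/4$ on $U'$. The rank of $P$ is $d$ if $p=2$, and $O(d\log k)$ if $1\le p<2$.*

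*Proof.* Since $\varepsilon\ge90/k$ and $n\ge k^3$, the set $U$ itself is large enough. For $p=2$, take $U'=U$ and let $P$ be the identity. Now let $p<2$. By Lemma C.1, $\rho\le4$ on $U$.

We first pass to a small cube. Let $h=(k^3/d)^{1/p}$ and fix $v_0\in U$. For $v\in U$, round the coordinates of $(F(v)-F(v_0))/h$ toward zero to get an integer vector $z(v)$. It satisfies
$$\|z(v)\|_1\le\|z(v)\|_p^p\le4d/k^3 .$$
With $m=\lfloor4d/k^3\rfloor$, there are at most $\binom{2d+m}{m}$ such vectors. Let $U'$ be a largest subset of $U$ on which $z$ is constant.

If $m=0$, then $U'=U$. Otherwise $2d/k^3\le m\le4\ln n/k$, so
$$\binom{2d+m}m\le(3ed/m)^m\le k^{4m}\le n^{16\ln k/k}\le n^{1/3}.$$
In this case also $n\ge e^{k/4}$, and therefore $|U'|\ge n^{2/3}/16\ge\sqrt n\ge\varepsilon^{-3}$. In both cases, any two points of $F(U')$ differ by at most $2h$ in each coordinate.

We next round to a geometric grid. Let $h_0=(32d)^{-1/p}$ and
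$$\mathcal T=\big(\{0\}\cup\{\pm h_0(1+1/128)^j:j=0,1,\dots\}\big)\cap[-2h,2h].$$
Since $h/h_0\le32k^3$, we have $|\mathcal T|=O(\log k)$. Fix $v_1\in U'$. For $v\in U'$, round each coordinate $a$ of $F(v)-F(v_1)$ toward zero to a point of $\mathcal T$. The error is at most $\max\{h_0,|a|/128\}$, so the $p$th powers of the errors sum to at most
$$d\,h_0^p+4/128^p\le1/16 .$$

Consider the subspace spanned by the mean that was subtracted in the definition of $\Phi$, together with the vectors that have $\Psi(F(v_1)_c+a)$ in slot $c$ and zero elsewhere, for $c\in[d]$ and $a\in\mathcal T$. Its dimension is at most $d|\mathcal T|+1$. Every $\Phi(v)$ with $v\in U'$ is within distance $1/4$ of it. As $\|\Phi(v)\|\ge1/2$, the projection onto this subspace has the required property. ∎

*Proof of the theorem.* We may assume $d\le k^2\ln n$. Let $t$ be the largest integer with $\varepsilon^{-(2t+1)}\le|U'|$. Then $t\ge1$ and
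$$\sqrt n\le|U'|<\varepsilon^{-(2t+3)}\le k^{5t},$$
so $t\ge\log n/(10\log k)$. The vectors $\Phi(v)$, $v\in U'$, are distinct by Lemma C.1. Since $\varepsilon=O(1/k)$, Lemma C.2 gives
$$\operatorname{rank}P=\Omega(tk^2)=\Omega(k^2\log n/\log k).$$
Both bounds on $d$ now follow from Lemma C.3.

For the claim about $d_p(n,k)$, add $n-N$ isolated vertices to $G$. Give the edges distinct lengths in $(1,1.1)$ and all other pairs distinct lengths in $(1.5,1.6)$. This is a metric. The list of each vertex of $G$ begins with its $3s\le k$ neighbors, so every $k$-faithful map satisfies the hypothesis on $G$. ∎

### C.5 Proof of Theorem 4.3

We first treat $1<p<\infty$.

**Colors.** Color the vertices in order with $2k$ colors. Each $v$ picks $\chi(v)$ uniformly among the at least $k$ colors not used on $\mathcal N(v)$, so the coloring is proper. Any $r$ given vertices all receive a given color with probability at most $k^{-r}$. Thus a given color appears at least $r$ times in $\mathcal N(v)$ with probability at most $\binom krk^{-r}\le1/r!$.

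For $r=\lceil2\log_2n\rceil+3$, we have $r!>2kn$. We can therefore fix a proper coloring in which no color appears more than $r$ times in any $\mathcal N(v)$.

**Keys.** If $p>2$, fix $\theta\in(2^{1-p},1/2)$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_n\in\{\pm1\}^b$, with $b=O_p(\log n)$, any two of which differ in at least $\theta b$ places. If $p\le2$, take $b=1$ and all $z_u=1$. For small $\eta>0$, define
$$y_u=\Big(\big((\eta u^j)^{1/(p-1)}\big)_{j=0}^{2r},\ \ a_ub^{-1/p}z_u\Big)\in\mathbb R^{2r+1+b},$$
where $a_u>0$ is chosen so that $\|y_u\|_p=1$.

As $\eta\to0$, the first part vanishes and $a_u\to1$. If $p>2$, then $2^p\theta>2$, so we can fix $\eta$ with
$$\|y_u-y_v\|_p^p>2\qquad\text{for all }u\ne v.\tag{3}$$

**Queries.** The embedding has one block of length $2r+1+b$ for each color, so its dimension is $O_p(k\log n)$. For each $v$ and each color $a\ne\chi(v)$, we will choose a polynomial $Q_{v,a}$ of degree at most $2r$. Let $q_{v,a}$ be its coefficient vector, padded with zeros. The vector $F_\tau(v)$ equals $y_v$ in block $\chi(v)$ and $-\tau q_{v,a}/(p\eta)$ in every other block $a$.

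Suppose $\chi(u)\ne\chi(v)$. The contribution of block $\chi(u)$ to $\|F_\tau(u)-F_\tau(v)\|_p^p$ is
$$\Big\|y_u+\frac{\tau}{p\eta}\,q_{v,\chi(u)}\Big\|_p^p=1+\tau Q_{v,\chi(u)}(u)+o(\tau),$$
and block $\chi(v)$ is symmetric. All other blocks contribute $O(\tau^p)=o(\tau)$. Hence
$$\|F_\tau(u)-F_\tau(v)\|_p^p=2+\tau D_{uv}+o(\tau),\qquad D_{uv}=Q_{v,\chi(u)}(u)+Q_{u,\chi(v)}(v).\tag{4}$$

We choose the polynomials in increasing order of $v$. Let $J$ be the set of vertices of color $a$ in $\mathcal N(v)$, so $|J|\le r$. Let $I$ be a polynomial of degree at most $r$ with $I(u)=w(uv)-Q_{u,\chi(v)}(v)$ for $u\in J$. Set
$$Q_{v,a}(x)=I(x)+\Lambda\prod_{u\in J}(x-u)^2 .$$
Then $D_{uv}=w(uv)$ for $u\in J$. If $\Lambda$ is large enough, $D_{uv}$ exceeds every edge weight for all earlier non-neighbors $u$ of color $a$. Later choices do not change these values.

Finally, take $\tau>0$ small. By (4), the edges are ordered by weight, and non-edges with different colors are longer than all edges. If $p>2$, then (3) shows that pairs of the same color are also longer than all edges.

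**The case $p=\infty$.** Rescale the weights into $(0,1)$, keeping their order. Say that $S\subseteq[n]$ *serves* a pair $u<v$ if $u\in S$, $v\notin S$, and $S$ avoids $\mathcal N(v)\setminus\{u\}$. A set containing each vertex independently with probability $1/(k+2)$ serves a given pair with probability at least $1/(e(k+2))$. So some family of $\lceil2e(k+2)\ln n\rceil$ sets serves every pair.

Let $B=2n+2$. Each set $S$ in the family gives one coordinate $f$:
$$f(u)=B-2u\quad(u\in S),\qquad f(v)=-\min\big(\{B\}\cup\{2u+w(uv):u\in S,\ uv\text{ an edge}\}\big)\quad(v\notin S).$$
Two values on the same side of $S$ differ by at most $B$. For an edge with $u\in S$ and $v\notin S$, we have $0\le f(u)-f(v)\le B+w(uv)$. So every edge has length at most $B+w(uv)$.

Suppose $S$ serves $u<v$. Then every neighbor of $v$ in $S$, other than $u$, is larger than $v$. If $uv$ is an edge, the minimum is attained at $u$, and $f(u)-f(v)=B+w(uv)$. Otherwise the minimum is at least $2u+2$, and $f(u)-f(v)\ge B+2$. Thus edges have length exactly $B+w(uv)$, and non-edges have length at least $B+2$. ∎

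### C.6 Proof of Proposition 4.4

Split the points into $\lceil n/2\rceil$ hubs and $\lfloor n/2\rfloor$ leaves. Any assignment of an ordered list of $k$ hubs to each leaf comes from a metric: give the listed pairs lengths in $(1,1.1)$ in the desired order, and all other pairs lengths in $(1.5,1.6)$. This produces at least $(n/4)^{k\lfloor n/2\rfloor}$ systems of lists.

We may assume $d\le n$. A standard form of the theorem of Warren (1968) states that $M\ge q$ real polynomials of degree at most $p$ in $q$ variables have at most $(8epM/q)^q$ sign vectors. We apply it with $q=nd$.

For integer $p$, fix an ordering of the points in each coordinate, in one of $(n!)^d$ ways. The lists are then determined by the signs of at most $n^3$ polynomials of degree $p$. For $p=\infty$, they are determined by the signs of $O(n^4d^2)$ linear forms that compare coordinate differences. In both cases, $\ell_p^d$ produces $n^{O_p(nd)}$ systems of lists. Hence $d=\Omega_p(k)$. ∎

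### C.7 Proof of Corollary 4.5

The constraints involve at most $3m$ points and $2m$ pairs. Weight these pairs by the metric, breaking ties arbitrarily. A graph of minimum degree $j$ has at least $j(j+1)/2$ edges, so every subgraph has a vertex of degree at most $2\sqrt m$. Repeatedly deleting such a vertex and reversing the order gives a $\lceil2\sqrt m\rceil$-pattern. Theorem 4.3 orders its edges by weight in dimension $O_p(\sqrt m\log m)$, which satisfies every constraint. ∎
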